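\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,bbm}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\fr}{{\mathcal F}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\mm}{{\mathfrak m}}
\newcommand{\eins}{{\mathbbm{1}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cl}{\mathrm{cl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The depolarising channel and irreducible subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the overlap between flat states on two irreducible subspaces of the symmetric group can be after one of them has passed through $n$ depolarising channels. For every local dimension, every depolarising probability $0<p<1$ and every pair of Young frames, the minimum is attained by a highest and a lowest weight subspace, and we give a formula for it. We also determine how many subsystems must be replaced by noise before the overlap becomes positive. The maximal overlap is attained by highest weight subspaces for qubits, but not always in dimension six. The lower bound is proved by a particle-hole transformation and a form of Schur's determinant inequality.
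\end{abstract}

\section{Introduction}

Every permutation invariant state of $n$ qudits is a mixture of flat states on irreducible subspaces of the symmetric group. Permutation invariant inputs have recently improved the lower bounds on the capacity threshold of the depolarising channel \cite{agarwal,ahmed}, and one would like to know where the channel sends a single irreducible subspace. N\"otzel \cite{noetzel} studied this question for \emph{isotypical} subspaces. He proved that replacing $k$ subsystems of dimension $d$ by noise changes no row of the Young frame by more than $(d-1)k$, and deduced an exponential upper bound on overlaps for the qubit channel. He named \emph{irreducible} subspaces as his actual goal and left that case open.

Upper bounds and vanishing statements pass from isotypical to irreducible projections by positivity. To see how far they can then be improved one needs lower bounds, and these do not pass. The isotypical overlap is an average over all pairs of irreducible subspaces, and a single pair can lie exponentially far below it.

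This work gives the optimal lower bound. For any two frames $\lambda,\lambda'$ and any $0<p<1$, the overlap is smallest for the highest weight subspace of $\lambda$ and the lowest weight subspace of $\lambda'$ (Theorem \ref{main}). This is exact for every $n$ and $d$, holds in the completely positive order, and comes with all cases of equality. For fixed $d$ the minimum agrees up to a polynomial factor with a quantity for the classical symmetric channel, in which the rows of $\lambda'$ are read in \emph{reverse} order (Theorem \ref{classical}). We also decide when the overlap vanishes after $k$ subsystems are replaced. The least $k$ that makes it positive can be any integer between half the $\ell^1$ distance of $\lambda$ from $\lambda'$ and half its distance from the reversed $\lambda'$, and no other (Theorem \ref{support}).

The method is to regard the columns of $\lambda$ as fermions and the columns of $\lambda'$ as holes. The overlap then becomes an average of $\|g\xi\|^2$, where $\xi$ is a weight vector and $g$ is a random matrix that mixes the columns of both frames. We bound this for each $g$ by the triangular factorisation that proves Schur's inequality for generalised matrix functions \cite{schur,marcus}. The fermionic setting is that of skew Howe duality \cite{howe}.

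Besides \cite{noetzel}, the closest earlier results are these. Franks and Walter \cite{franks-walter} and Botero, Christandl and Vrana \cite{bcv} give variational formulas for the exponential rates of projections of tensor powers onto isotypical and highest weight subspaces. These do not bound an arbitrary irreducible subspace from below. For $d=2$ and $\lambda=(n)$, Ahmed et al.\ \cite{ahmed} write the blocks of the channel as mixtures of loss and cloning channels, from which our lower bound can be read off in that case. Lieb and Solovej \cite{ls1,ls2} proved that the output of a coherent state majorizes all other outputs of the cloning channels between symmetric representations. Reuvers \cite{reuvers} proved the same for channels that add or remove one box. Majorization implies that coherent inputs minimise the least output eigenvalue, and Theorem \ref{main} gives this conclusion for all blocks of the depolarising channel. It does not follow from covariance alone \cite[Remark 2.3]{reuvers}. Nor can it be obtained from majorization, which we show to fail for one of these blocks (Lemma \ref{example}).

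Two questions are settled here only for qubits (Lemma \ref{qubit}): the maximal overlap, and the value of the minimum when the number of replaced subsystems is fixed rather than binomially distributed.

\section{Notation}

We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. Logarithms have base two. The set of {\bf Young frames} with $n\geq1$ boxes and at most $d\geq2$ rows is $YF_{d,n}$. A frame is identified with its row lengths $\lambda=(\lambda_1,\ldots,\lambda_d)$, zeros included, and its {\bf reversal} is $\check\lambda:=(\lambda_d,\ldots,\lambda_1)$. For $\kappa\in\mathbb Z^d$ put $\|\kappa\|:=\sum_i|\kappa_i|$. A word in $[d]^n$ has {\bf type} $\alpha$ if each letter $i$ occurs $\alpha_i$ times.

Let $\hr=\cc^d$, with basis $e_1,\ldots,e_d$. Conjugates and transposes on $\hr^{\otimes n}$ refer to the product basis. By {\bf Schur--Weyl duality},
\begin{align}
\hr^{\otimes n}=\bigoplus_{\lambda\in YF_{d,n}}U^d_\lambda\otimes F_\lambda,
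\end{align}
where $U^d_\lambda$ and $F_\lambda$ are irreducible under $U(d)$ and $S_n$. The projection onto a summand is $P_\lambda$, and $\pi_\lambda:=P_\lambda/\tr\{P_\lambda\}$. The {\bf irreducible subspaces} of $S_n$ are the spaces $v\otimes F_\lambda$ with $v\in U^d_\lambda$ a unit vector. Their flat states are
\begin{align}
\pi_v:=|v\rangle\langle v|\otimes\eins_{F_\lambda}/\dim F_\lambda.
\end{align}
Unit {\bf highest and lowest weight vectors} of $U^d_\lambda$ are written $v^+_\lambda$ and $v^-_\lambda$. Their weights are $\lambda$ and $\check\lambda$. The vectors in the $U(d)$-orbit of $v^+_\lambda$ are called {\bf coherent}.

The {\bf depolarising channel} is $\cn_p(X):=(1-p)X+\frac pd\tr\{X\}\eins$. We assume $0<p<1$ throughout. Its {\bf blocks} $\Phi_{\lambda\lambda'}:\mathcal B(U^d_\lambda)\to\mathcal B(U^d_{\lambda'})$ are defined by
\begin{align}
\cn_p^{\otimes n}(X\otimes\eins_{F_\lambda}/\dim F_\lambda)=\bigoplus_{\lambda'}\Phi_{\lambda\lambda'}(X)\otimes\eins_{F_{\lambda'}}.
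\end{align}
For a permutation invariant operator $X$, let $X^{(l)}$ be its partial trace over $n-l$ subsystems. For unit vectors $v\in U^d_\lambda$ and $v'\in U^d_{\lambda'}$ we study the {\bf overlaps}
\begin{align}
O_p(v,v')&:=\tr\{\pi_{v'}\cn_p^{\otimes n}(\pi_v)\}=\langle v',\Phi_{\lambda\lambda'}(|v\rangle\langle v|)v'\rangle,\\
q_l(v,v')&:=\tr\{\pi_v^{(l)}\pi_{v'}^{(l)}\}=\tr\{\pi_{v'}(\tr_B\{\pi_v\}\otimes\eins_B)\},
\end{align}
where $B\subset[n]$ is any set of size $n-l$. Expanding the tensor power of the channel gives
\begin{align}\label{binomial}
O_p(v,v')=\sum_{l=0}^n\binom nl(1-p)^l(p/d)^{n-l}q_l(v,v').
\end{align}

A {\bf matching} is a set $\mm\subset[n]\times[n]$ in which no two pairs share a first entry or a second entry. There are $l!\binom nl^2$ matchings of size $l$.

A {\bf standard Gaussian} is a complex random variable $z$ with density $e^{-|z|^2}/\pi$, so that $\EE z^j\bar z^k=j!\,\delta_{jk}$. Given $\lambda,\lambda'\in YF_{d,n}$, let $Z$ be a $\lambda_1\times\lambda'_1$ matrix of independent standard Gaussians. For $i\in[d]$, let $Z_i$ be its upper left corner of size $\lambda_i\times\check\lambda'_i$. Empty determinants equal one, and $Z_iZ_i^*=0$ if $Z_i$ has no columns.

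\section{Results and proofs}

\begin{theorem}\label{main}
Let $\lambda,\lambda'\in YF_{d,n}$ and $0<p<1$. Define
\begin{align}\label{gamma}
\gamma_{\lambda\lambda'}:=\frac1{n!}\int_0^\infty e^{-x}\,\EE\prod_{i=1}^d\det\Big(\frac{px}{d}\eins_{\lambda_i}+(1-p)Z_iZ_i^*\Big)\,dx.
\end{align}
Then all unit vectors $v\in U^d_\lambda$ and $v'\in U^d_{\lambda'}$ satisfy
\begin{align}\label{mainineq}
O_p(v,v')\ \geq\ \gamma_{\lambda\lambda'}\ =\ O_p(v^+_\lambda,v^-_{\lambda'}).
\end{align}
Equality holds if and only if $n^2q_1(v,v')=\sum_i\lambda_i\check\lambda'_i$. Moreover, the map
\begin{align}\label{cp}
X\mapsto\Phi_{\lambda\lambda'}(X)-\gamma_{\lambda\lambda'}\tr\{X\}\eins
\end{align}
is completely positive.
\end{theorem}

As an application we compare the minimum with the classical channel $W(j|i):=(1-p)\delta_{ij}+p/d$.

\begin{theorem}\label{classical}
In the setting of Theorem \ref{main}, let $\gamma^\cl_{\lambda\lambda'}$ be the mean of $\prod_{k=1}^nW(y_k|x_k)$ over all words $x$ of type $\lambda$ and $y$ of type $\check\lambda'$. Then
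\begin{align}\label{sandwich}
\gamma^\cl_{\lambda\lambda'}\leq\gamma_{\lambda\lambda'}\leq(n+d)^{d(d-1)}\gamma^\cl_{\lambda\lambda'}.
\end{align}
In particular, with $a:=\frac1n\sum_i\lambda_i\check\lambda'_i$, all unit vectors $v,v'$ satisfy
\begin{align}\label{jensen}
O_p(v,v')\geq(1-p+p/d)^{a}(p/d)^{n-a}.
\end{align}
The exponent of the minimum is given by $|\log\gamma_{\lambda\lambda'}+n\eta|\leq2d^2\log(n+d)$, where
\begin{align}
\eta:=\min_Q\sum_{i,j}Q(i,j)\log\frac{Q(i,j)}{Q_1(i)Q_2(j)W(j|i)}
\end{align}
and $Q$ runs over the distributions on $[d]^2$ with $nQ$ integral and with marginals $Q_1=\lambda/n$, $Q_2=\check\lambda'/n$.
\end{theorem}

The next theorem is the exact form of \cite[Theorem 1]{noetzel} for irreducible subspaces.

\begin{theorem}\label{support}
Let $\lambda,\lambda'\in YF_{d,n}$ and let $v\in U^d_\lambda$, $v'\in U^d_{\lambda'}$ be unit vectors. Let $k(v,v')$ be the least value of $\frac12\|\kappa\|$ over the highest weights $\kappa$ for which $v\otimes\overline{v'}$ has a nonzero component in the $\kappa$-isotypical subspace of $U^d_\lambda\otimes\overline{U^d_{\lambda'}}$. Then, for $B\subset[n]$,
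\begin{align}\label{criterion}
\tr\{\pi_{v'}(\tr_B\{\pi_v\}\otimes\eins_B)\}=0\quad\Longleftrightarrow\quad|B|<k(v,v').
\end{align}
As $v,v'$ vary, $k(v,v')$ takes exactly the integer values from
\begin{align}
k_-:=\tfrac12\|\lambda-\lambda'\|\qquad\text{to}\qquad k_+:=\tfrac12\|\lambda-\check\lambda'\|.
\end{align}
\end{theorem}

\begin{remark}
Theorem \ref{main} shows that $\cn_p^{\otimes n}(\rho)\geq\sum_{\lambda'}\gamma_{\lambda\lambda'}P_{\lambda'}$ for every permutation invariant state $\rho$ supported on $P_\lambda$, and that no coefficient can be raised. It also gives the quantum Doeblin coefficient \cite{doeblin} of the channel on these inputs, that is, the largest weight with which a constant channel can be split off. This weight is $\sum_{\lambda'}\gamma_{\lambda\lambda'}\tr\{P_{\lambda'}\}$. It is attained by (\ref{cp}). It cannot be exceeded, because the constant output may be averaged over $U(d)\times S_n$ and then tested on the pairs $(v^+_\lambda,v^-_{\lambda'})$.
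\end{remark}

\begin{remark}
The value $k_-$ is the isotypical threshold and is an elementary consequence of the branching rule. The criterion (\ref{criterion}) is a relative of the classical decomposition of mixed tensors into traceless ones \cite{koike}. By the solution of Horn's problem \cite{klyachko,knutson-tao}, the $\kappa$ that occur in $U^d_\lambda\otimes\overline{U^d_{\lambda'}}$ are the integral spectra of differences of Hermitian matrices with spectra $\lambda$ and $\lambda'$. We will not need this fact.
\end{remark}

The proofs share two objects. The first is the polynomial
\begin{align}
G_0(t):=\EE\prod_{i=1}^d\det(\eins+tZ_iZ_i^*).
\end{align}
The second is a linear functional on polynomials $G(t)=\sum_{l=0}^ng_lt^l$:
\begin{align}
I_p(G)&:=\sum_{l=0}^n\frac{(n-l)!}{n!}(1-p)^l(p/d)^{n-l}g_l\label{functional}\\
&\phantom{:}=\frac1{n!}\int_0^\infty e^{-x}\Big(\frac{px}d\Big)^nG\Big(\frac{d(1-p)}{px}\Big)\,dx.\nonumber
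\end{align}
If $G\geq0$ on $(0,\infty)$, then $I_p(G)\geq0$, with equality only for $G=0$. Since $\sum_i\lambda_i=n$, we have $\gamma_{\lambda\lambda'}=I_p(G_0)$.

\begin{proof}[Proof of Theorem \ref{classical}]
Fix words $x,y$ of types $\lambda,\check\lambda'$. Let $N_l$ count the matchings of size $l$ whose pairs $(j,j')$ all satisfy $x_j=y_{j'}$. Independent uniformly random words of these types agree on a given set of $l$ positions with probability $N_l/(l!\binom nl^2)$. Expanding the product of the $W(y_k|x_k)$ therefore gives $\gamma^\cl_{\lambda\lambda'}=I_p(G^\cl)$, where
\begin{align}
G^\cl(t):=\sum_lN_lt^l=\prod_{i=1}^d\sum_j\binom{\lambda_i}j\binom{\check\lambda'_i}j j!\,t^j.
\end{align}
By the Cauchy--Binet formula, $\det(\eins+tZ_iZ_i^*)=\sum_Dt^{\deg D}|D|^2$, where $D$ runs over all minors of $Z_i$. A minor of order $j$ has $\EE|D|^2=j!$. Hence
\begin{align}
G^\cl(t)=\prod_{i=1}^d\EE\det(\eins+tZ_iZ_i^*).
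\end{align}
Bombieri's inequality \cite{bbem}, written in Gaussian form, states that
$\EE|D_1D_2|^2\geq\EE|D_1|^2\,\EE|D_2|^2$
for homogeneous holomorphic polynomials $D_1,D_2$ in independent standard Gaussians. Applying it repeatedly to each product of $d$ minors gives $G_0\geq G^\cl$ on $(0,\infty)$. This proves the first inequality in (\ref{sandwich}).

For the second, let $\tau_\alpha$ be the flat state on the span of the words of type $\alpha$. With $\ell_i=\lambda_i+d-i$,
\begin{align}
\dim F_\lambda=\frac{n!\prod_{i<j}(\ell_i-\ell_j)}{\prod_i\ell_i!}\geq(n+d)^{-d(d-1)/2}\frac{n!}{\prod_i\lambda_i!}.
\end{align}
The space $v^+_\lambda\otimes F_\lambda$ lies in the support of $\tau_\lambda$, so $\pi_{v^+_\lambda}\leq(n+d)^{d(d-1)/2}\tau_\lambda$. In the same way $\pi_{v^-_{\lambda'}}\leq(n+d)^{d(d-1)/2}\tau_{\check\lambda'}$. Now use the equality in (\ref{mainineq}) together with $\gamma^\cl_{\lambda\lambda'}=\tr\{\tau_{\check\lambda'}\cn_p^{\otimes n}(\tau_\lambda)\}$.

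The two random words agree in $a$ positions on average, so (\ref{jensen}) follows from Jensen's inequality. Finally, sort the pairs of words by their joint empirical distribution $Q$. There are at most $(n+1)^{(d-1)^2}$ choices of $Q$. A type class over an alphabet of size $s$, with empirical entropy $H$, has between $(n+1)^{-s}2^{nH}$ and $2^{nH}$ elements \cite{csiszar-koerner}. Thus
\begin{align}
(n+1)^{-d^2}2^{-n\eta}\leq\gamma^\cl_{\lambda\lambda'}\leq(n+1)^{d^2+1}2^{-n\eta},
\end{align}
and (\ref{sandwich}) gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the overlap as a sum over matchings.}
For a matching $\mm$, let $C_\mm$ be the map on $\hr^{\otimes n}\otimes\hr^{\otimes n}$ which, for each $(j,j')\in\mm$, applies $\sum_i\langle e_i|\otimes\langle e_i|$ to factor $j$ on the left and factor $j'$ on the right. Put
\begin{align}
M_l:=\sum_{|\mm|=l}C_\mm^*C_\mm,\qquad G_w(t):=\sum_{l=0}^nt^l\langle w,M_lw\rangle.
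\end{align}
Let $X,Y$ be operators on $\hr^{\otimes n}$, and let $\tilde X,\tilde Y$ be their averages under conjugation by $S_n$. The group $S_n\times S_n$ is transitive on the matchings of size $l$, so
\begin{align}\label{marginals}
\tr\{M_l(X\otimes Y^T)\}=l!\binom nl^2\tr\{\tilde X^{(l)}\tilde Y^{(l)}\}.
\end{align}
Inserting this into (\ref{functional}) and expanding the channel as in (\ref{binomial}), we get
\begin{align}\label{choi}
I_p\Big(\sum_lt^l\,\tr\{M_l(X\otimes Y^T)\}\Big)=\tr\{\tilde Y\cn_p^{\otimes n}(\tilde X)\}.
\end{align}

Let $L$ and $R$ be the sets of columns of $\lambda$ and of $\lambda'$, regarded as disjoint, and let $h_\alpha$ be the height of column $\alpha$. Group the tensor factors by columns and define two subspaces of $\hr^{\otimes n}$,
\begin{align}
\Lambda_L:=\bigotimes_{a\in L}\Lambda^{h_a}\hr,\qquad\Lambda_R:=\bigotimes_{b\in R}\Lambda^{h_b}\hr.
\end{align}
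With normalised wedge products, they contain the unit vectors
\begin{align}
\omega:=\bigotimes_{a\in L}e_1\wedge\cdots\wedge e_{h_a},\qquad\omega':=\bigotimes_{b\in R}e_{d-h_b+1}\wedge\cdots\wedge e_d.
\end{align}
The first is a highest weight vector of weight $\lambda$, and the second is a lowest weight vector of weight $\check\lambda'$. So $\omega=v^+_\lambda\otimes f$ and $\omega'=v^-_{\lambda'}\otimes f'$ for some unit vectors $f\in F_\lambda$, $f'\in F_{\lambda'}$. Both $\Lambda_L$ and $\Lambda_R$ are invariant under $U(d)$ and under conjugation. Hence
\begin{align}
\kr:=(U^d_\lambda\otimes f)\otimes\overline{(U^d_{\lambda'}\otimes f')}\ \subset\ \Lambda_L\otimes\Lambda_R.
\end{align}
For $w=(v\otimes f)\otimes\overline{(v'\otimes f')}$, equations (\ref{marginals}) and (\ref{choi}) read
\begin{align}\label{dictionary}
\langle w,M_lw\rangle=l!\binom nl^2q_l(v,v'),\qquad I_p(G_w)=O_p(v,v').
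\end{align}
In the next two steps we prove that
\begin{align}\label{key}
G_w(t)\geq G_0(t)\qquad\text{for all $t>0$ and all unit vectors $w\in\Lambda_L\otimes\Lambda_R$,}
\end{align}
with equality for $w_0:=\omega\otimes\omega'$. Applying $I_p$ then gives (\ref{mainineq}).

\emph{Step 2: particles and holes.}
Let $N=|L|+|R|$, and let $\cc^N$ have the orthonormal basis $(u_\alpha)_{\alpha\in L\cup R}$. On the Fock space $\fr:=\Lambda(\cc^N\otimes\hr)$, let $c^*_{\alpha i}$ create a fermion in the mode $u_\alpha\otimes e_i$. The group $GL(N)$ acts on $\fr$ by a representation $\Gamma$ that is unitary on $U(N)$. The matrix units of its Lie algebra act as
\begin{align}
E_{\alpha\beta}:=\sum_{i=1}^dc^*_{\alpha i}c_{\beta i}.
\end{align}
Let $|0\rangle$ be the unit vector in which all modes of $R$ are occupied and all modes of $L$ are empty. It is the vacuum for the anticommuting operators $c_{ai}$ $(a\in L)$ and $c^*_{bi}$ $(b\in R)$, which annihilate particles and holes respectively. Write $a(j)$ and $b(j)$ for the columns of the $j$-th left and the $j$-th right tensor factor. Define an isometry $\iota:\Lambda_L\otimes\Lambda_R\to\fr$ by
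\begin{align}
\iota w:=\Big(\prod_\alpha h_\alpha!\Big)^{-1/2}\sum_{x,y\in[d]^n}w_{xy}\;c^*_{a(1)x_1}\cdots c^*_{a(n)x_n}\,c_{b(1)y_1}\cdots c_{b(n)y_n}|0\rangle.
\end{align}
Then $\xi:=\iota w$ is a weight vector of $GL(N)$: we have $E_{\alpha\alpha}\xi=\nu_\alpha\xi$ with
\begin{align}
\nu_a=h_a\quad(a\in L),\qquad\nu_b=d-h_b\quad(b\in R).
\end{align}

The operators $E_{ba}$ with $a\in L$ and $b\in R$ commute. For a matrix $m=(m_{ab})$ of nonnegative integers, put $E^m=\prod E_{ba}^{m_{ab}}$, $m!=\prod m_{ab}!$ and $|m|=\sum m_{ab}$. Let $m_\alpha$ be the sum of the row or column of $m$ indexed by $\alpha$, and set
\begin{align}
A_m:=\prod_{\alpha\in L\cup R}h_\alpha(h_\alpha-1)\cdots(h_\alpha-m_\alpha+1).
\end{align}
Exactly $A_m/m!$ matchings have $m_{ab}$ pairs between columns $a$ and $b$ for all $a,b$. By antisymmetry, they all give the same value of $\|C_\mm w\|$.

An annihilation operator for $e_i$ acts on an antisymmetric tensor of order $h$ by applying $\sqrt h\,\langle e_i|$ to one factor. With several columns there is also a sign, which depends only on the numbers of particles and holes in the columns. Since $E_{ba}$ annihilates a particle in $a$ and a hole in $b$ with the same index $i$, it follows that $\|E^m\xi\|^2=A_m\|C_\mm w\|^2$ for each of these matchings, and that $E^m\xi=0$ if $A_m=0$. Therefore
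\begin{align}\label{fock}
\langle w,M_lw\rangle=\sum_{|m|=l}\frac{\|E^m\xi\|^2}{m!}.
\end{align}

Index the rows of $Z$ by $L$ and its columns by $R$. Define $g\in GL(N)$ by
\begin{align}
gu_a=u_a+\sqrt t\sum_{b\in R}Z_{ab}u_b\quad(a\in L),\qquad gu_b=u_b\quad(b\in R).
\end{align}
Then $\Gamma(g)=\exp(\sqrt t\sum Z_{ab}E_{ba})=\sum_mt^{|m|/2}Z^mE^m/m!$. The monomials $Z^m=\prod Z_{ab}^{m_{ab}}$ are orthogonal and have $\EE|Z^m|^2=m!$. So (\ref{fock}) yields
\begin{align}\label{average}
G_w(t)=\EE\,\|\Gamma(g)\xi\|^2.
\end{align}

\emph{Step 3: a bound for each $g$.}
Order $L\cup R$ so that $\nu$ is nonincreasing. In general this order interleaves the columns of the two frames. Write $g=g_0T$ with $g_0$ unitary and $T$ upper triangular with positive diagonal. The vector $\Gamma(T)\xi$ is the sum of $\prod_\alpha T_{\alpha\alpha}^{\nu_\alpha}\,\xi$ and of vectors of other weights, which are orthogonal to $\xi$. Each set $J_i:=\{\alpha:\nu_\alpha\geq i\}$ is an initial segment, and $g^*g=T^*T$. Hence
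\begin{align}\label{schur}
\|\Gamma(g)\xi\|^2\geq\prod_\alpha T_{\alpha\alpha}^{2\nu_\alpha}=\prod_{i=1}^d\prod_{\alpha\in J_i}T_{\alpha\alpha}^2=\prod_{i=1}^d\det\big(\langle gu_\alpha,gu_\beta\rangle\big)_{\alpha,\beta\in J_i}.
\end{align}

The set $L\cap J_i$ consists of the first $\lambda_i$ columns of $\lambda$. The set $R\setminus J_i=\{b:h_b\geq d+1-i\}$ consists of the first $\check\lambda'_i$ columns of $\lambda'$. The $i$-th Gram determinant in (\ref{schur}) does not change if we remove from each $gu_a$ its components along the vectors $gu_b=u_b$ with $b\in R\cap J_i$. What remains of $gu_a$ is $u_a+\sqrt t\sum_{b\in R\setminus J_i}Z_{ab}u_b$. So this determinant equals $\det(\eins+tZ_iZ_i^*)$. Taking expectations in (\ref{schur}) and using (\ref{average}) proves (\ref{key}).

Equality holds in (\ref{schur}) for every $g$ if
\begin{align}\label{highest}
E_{\alpha\beta}\xi=0\qquad\text{whenever }\alpha\neq\beta\text{ and }\nu_\alpha\geq\nu_\beta,
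\end{align}
because $\Gamma(T)\xi$ is then a multiple of $\xi$. Up to sign, $\iota w_0$ is the basis vector in which the mode $(\alpha,i)$ is occupied exactly when $i\leq\nu_\alpha$. It satisfies (\ref{highest}) by the exclusion principle. Thus $G_{w_0}=G_0$, and (\ref{mainineq}) is proved.

\emph{Step 4: the cases of equality.}
Let $w$ be as in (\ref{dictionary}). If $O_p(v,v')=\gamma_{\lambda\lambda'}$, then $I_p(G_w-G_0)=0$, so $G_w=G_0$ by (\ref{key}). Comparing the coefficients of $t$ gives $n^2q_1(v,v')=\sum_i\lambda_i\check\lambda'_i$.

Conversely, assume this identity. By (\ref{fock}) and the description of the sets $J_i$, it says that
\begin{align}
\sum_{a\in L,\,b\in R}\|E_{ba}\xi\|^2=\sum_{a\in L,\,b\in R}(\nu_a-\nu_b)_+.
\end{align}
The commutation relations give $\|E_{ba}\xi\|^2=\|E_{ab}\xi\|^2+\nu_a-\nu_b$. So each term on the left is at least the corresponding term on the right, and all these terms must be equal. This is (\ref{highest}) for pairs with one index in $L$ and the other in $R$.

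If both indices lie in $L$, or both in $R$, then $E_{\alpha\beta}$ commutes with the action of $U(d)\times U(d)$ that rotates the modes of $L$ and of $R$ separately. The orbit of $\iota w_0$ under this action spans $\iota\kr$. For such pairs (\ref{highest}) therefore passes from $\iota w_0$ to $\xi$. Hence $\xi$ satisfies all of (\ref{highest}), and $G_w=G_0$.

\emph{Step 5: complete positivity.}
Let $(v_j)$ be an orthonormal basis of $U^d_\lambda$, and let $v'_j\in U^d_{\lambda'}$ be arbitrary. Apply (\ref{choi}) and (\ref{key}) to $w=\sum_j(v_j\otimes f)\otimes\overline{(v'_j\otimes f')}\in\kr$. This gives
\begin{align}
\sum_{j,k}\langle v'_j,\Phi_{\lambda\lambda'}(|v_j\rangle\langle v_k|)v'_k\rangle=I_p(G_w)\geq\gamma_{\lambda\lambda'}\sum_j\|v'_j\|^2.
\end{align}
So the Choi matrix of (\ref{cp}) is positive semidefinite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{support}]
We keep the notation of the previous proof, with $w$ as in (\ref{dictionary}) and $\xi=\iota w$. By (\ref{fock}), $q_l(v,v')\neq0$ if and only if $E^m\xi\neq0$ for some $m$ with $|m|=l$. If this holds for $l$, it holds for all smaller values.

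Skew Howe duality \cite{howe} states that, under $U(d)\times U(N)$,
\begin{align}
\fr=\bigoplus_\theta U^d_\theta\otimes U^N_{\theta^T},
\end{align}
where $\theta$ runs over the frames with at most $d$ rows and at most $N$ columns, and $\theta^T$ is the transposed frame. The map $\iota$ intertwines $\det(u)^{|R|}\,u^{\otimes n}\otimes\bar u^{\otimes n}$ with the action of $u\in U(d)$ on $\fr$. It therefore sends the $\kappa$-component of $w$ to the component $\xi_\theta$ of $\xi$ with $\theta_i=\kappa_i+|R|$. The operators $E^m$ preserve the summands, so we may treat each nonzero $\xi_\theta$ separately.

Grade $\fr$ by the number of particles in the modes of $L$. Then $\xi_\theta$ has degree $n$, and each $E_{ba}$ lowers the degree by one. Choose $m$ with $E^m\xi_\theta\neq0$ and $|m|$ maximal. The vectors of degree $n-|m|$ in the $\theta$-summand that are killed by all $E_{ba}$ then form a nonzero space. This space is invariant under the $E_{\alpha\beta}$ with both indices in $L$ or both in $R$. So it contains a lowest weight vector of $GL(N)$ for an order in which $L$ precedes $R$. The weight of that vector lists the column heights of $\theta$ in increasing order. Its degree is thus the number of boxes of $\theta$ outside the first $|R|$ columns. Since $\sum_i\kappa_i=0$, we find
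\begin{align}
n-|m|=\sum_i(\theta_i-|R|)_+=\tfrac12\|\kappa\|.
\end{align}
This proves (\ref{criterion}). It also shows that $G_w$ has degree $n-k(v,v')$.

The polynomial $G_0$ has degree $\sum_i\min\{\lambda_i,\check\lambda'_i\}=n-k_+$. Letting $t\to\infty$ in (\ref{key}) gives $k(v,v')\leq k_+$, with equality for $(v^+_\lambda,v^-_{\lambda'})$.

By the branching rule, $\pi_\lambda^{(l)}$ is a combination, with positive coefficients, of all $P_\mu$ with $\mu\in YF_{d,l}$ and $\mu\subset\lambda$. Hence $\tr\{\pi_\lambda^{(l)}\pi_{\lambda'}^{(l)}\}\neq0$ exactly when $l\leq\sum_i\min\{\lambda_i,\lambda'_i\}=n-k_-$. By unitary invariance of $\pi_{\lambda'}$, this trace equals $\tr\{\pi_v^{(l)}\pi_{\lambda'}^{(l)}\}$ for every $v$, which is the mean of $q_l(v,v')$ over any orthonormal basis of vectors $v'$. So $k(v,v')\geq k_-$ always holds, and for every $v$ some $v'$ attains $k_-$.

For the intermediate values, fix $v=v^+_\lambda$. Let $K_k$ be the space of those $v'\in U^d_{\lambda'}$ for which $v'\otimes F_{\lambda'}$ is orthogonal to $A(v\otimes F_\lambda)$ for every operator $A$ acting on at most $k$ subsystems. We have $\tr_B\{\pi_v\}\otimes\eins_B=\sum_AA\pi_vA^*$, where $A$ runs over the matrix units on $B$. So a unit vector $v'$ lies in $K_k$ exactly when $k<k(v,v')$.

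The Lie algebra of $U(d)$ acts by sums of operators on single subsystems, and therefore maps $K_{k+1}$ into $K_k$. If $K_{k+1}=K_k$, this space is invariant and must be $0$ or $U^d_{\lambda'}$. For $k_-\leq k<k_+$ we have just seen that $K_k$ is neither. Thus there is a unit vector $v'\in K_k\setminus K_{k+1}$, and it has $k(v,v')=k+1$.
\end{proof}

For qubits, both extremes can be identified for each number of replaced subsystems.

\begin{lemma}\label{qubit}
Let $\lambda,\lambda'\in YF_{2,n}$ and $0\leq l\leq n$. All unit vectors $v\in U^2_\lambda$ and $v'\in U^2_{\lambda'}$ satisfy
\begin{align}
q_l(v^+_\lambda,v^-_{\lambda'})\leq q_l(v,v')\leq q_l(v^+_\lambda,v^+_{\lambda'}).
\end{align}
In particular, $O_p(v,v')\leq O_p(v^+_\lambda,v^+_{\lambda'})$.
\end{lemma}

\begin{remark}
We do not know whether the lower bound of Lemma \ref{qubit} holds for each $l$ when $d\geq3$. Inequality (\ref{key}) compares the values of two polynomials, not their coefficients. The upper bound does not extend to all $d$, as Lemma \ref{example} will show.
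\end{remark}

\begin{proof}[Proof of Lemma \ref{qubit}]
We use the familiar loop rule for overlaps of valence bond states. Here $v\otimes f$ is a product of $\lambda_2$ singlets and a symmetric unit tensor $\psi$. Likewise, $v'\otimes f'$ is a product of $\lambda'_2$ singlets and a symmetric unit tensor $\psi'$.

Fix a matching $\mm$ and let $w$ be as in (\ref{dictionary}). The singlets and the pairs of $\mm$ form a graph on the $2n$ tensor factors, whose components are paths and cycles. A singlet has coefficient matrix $\epsilon/\sqrt2$, where $\epsilon$ is real, $\epsilon^T=-\epsilon$ and $\epsilon^2=-\eins$. A path through $j$ singlets therefore contracts to $\pm2^{-j/2}\epsilon^j$. The components affect $\|C_\mm w\|^2$ as follows.
\begin{itemize}
\item A component meeting neither $\psi$ nor $\psi'$ contributes a constant factor.
\item A path from $\psi$ or $\psi'$ to an uncontracted end of a singlet applies a multiple of a unitary to one factor. It also contributes a constant.
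\item A path from $\psi$ to $\psi$, or from $\psi'$ to $\psi'$, contains an odd number of singlets. It contracts two symmetric indices with $\epsilon$ and gives zero.
\item A path from $\psi$ to $\psi'$ contains an even number of singlets. It gives a multiple of the ordinary contraction.
\end{itemize}
Let $s$ be the number of paths of the last kind, and let $\psi^{(s)},\psi'^{(s)}$ be the reduced states on $s$ qubits. Then $\|C_\mm w\|^2=\beta_\mm\tr\{\psi^{(s)}\psi'^{(s)}\}$, where $\beta_\mm\geq0$ and $s$ do not depend on $v,v'$. For $s=0$ the trace equals one. For $s>0$ it lies in $[0,1]$, equals zero for $(v^+_\lambda,v^-_{\lambda'})$, and equals one for $(v^+_\lambda,v^+_{\lambda'})$. Now sum over $\mm$ and use (\ref{dictionary}) and (\ref{binomial}).
\end{proof}

\begin{lemma}\label{example}
Let $d=6$, $n=4$ and $0<p<\frac12$. Let $\lambda$ and $\lambda'$ have the nonzero rows $(1,1,1,1)$ and $(2,2)$. In every pair $(v,v')$ that maximises $O_p$, neither vector is coherent. In particular, the output of $\Phi_{\lambda\lambda'}$ for a coherent input does not majorize all other outputs.
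\end{lemma}

\begin{proof}
Here $k_-=2$, so $q_3=q_4=0$. With $t=6(1-p)/p>6$, equation (\ref{binomial}) becomes
\begin{align}
O_p=(p/6)^4(1+4tq_1+6t^2q_2).
\end{align}
The Pauli principle gives $\pi_v^{(1)}\leq\frac14\eins$, so $q_1\leq\frac14$. The state $\pi_v^{(2)}$ is supported on $\Lambda^2\hr$. The state $\pi_{v'}^{(2)}$ has weight $\frac12$ there, because a transposition has trace zero on $F_{(2,2)}$.

If $v$ is coherent, it is a Slater determinant and $\pi_v^{(2)}\leq\frac16\eins$. If $v'$ is coherent, we may rotate it so that $\pi_{v'}$ involves only $e_1$ and $e_2$. The antisymmetric part of $\pi_{v'}^{(2)}$ is then half the projection onto $e_1\wedge e_2$. This vector has weight at most $\frac16$ in $\pi_v^{(2)}$, since six times that weight is the probability that both modes are occupied. In either case $q_2\leq\frac1{12}$, and so
\begin{align}\label{coherent}
O_p\leq(p/6)^4\big(1+t+\tfrac12t^2\big).
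\end{align}

We exceed this value with the pairing construction of Yang \cite{yang}. Let
\begin{align}
\phi:=\frac1{\sqrt6}\sum_{i=1}^3(e_i\otimes e_{i+3}-e_{i+3}\otimes e_i),
\end{align}
and put $\chi_1=\phi_{12}\phi_{34}$, $\chi_2=\phi_{13}\phi_{42}$, $\chi_3=\phi_{14}\phi_{23}$, where the subscripts name tensor factors. These unit vectors have pairwise scalar products $-\frac16$. A permutation in $S_4$ permutes them and multiplies them by its sign. Their span therefore splits into the line through $\chi_1+\chi_2+\chi_3$, which is a subspace $v\otimes F_\lambda$, and its orthogonal complement, which is a subspace $v'\otimes F_{\lambda'}$.

On this span, the projection onto $\phi$ in the first two factors acts as $|\chi_1\rangle\langle\chi_1|$. The squared overlap of $\chi_1$ with the line is $(\frac23)^2/2=\frac29$. Hence
\begin{align}
\langle\phi,\pi_v^{(2)}\phi\rangle=\frac29,\qquad\langle\phi,\pi_{v'}^{(2)}\phi\rangle=\frac12\Big(1-\frac29\Big)=\frac7{18}.
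\end{align}
Both states are invariant under the compact symplectic group that fixes $\phi$. This group acts irreducibly on $\hr$, and on the $14$-dimensional complement of $\phi$ in $\Lambda^2\hr$. It follows that
\begin{align}
q_1=\frac16,\qquad q_2=\frac29\cdot\frac7{18}+\frac1{14}\cdot\frac79\cdot\frac19=\frac5{54}.
\end{align}
So $O_p(v,v')=(p/6)^4(1+\frac23t+\frac59t^2)$, which exceeds (\ref{coherent}) for $t>6$. The last claim follows because $\max_{v'}O_p(v,v')$ is the largest eigenvalue of $\Phi_{\lambda\lambda'}(|v\rangle\langle v|)$.
\end{proof}

\end{document}
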